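# Matching the best splitting tree of a factorable program: a nearly logarithmic factor in the number of convex problems, in fixed dimension

Claude

*Autonomous unpublished manuscript*

For factorable programs in which $d$ ranges may be split at $L$-bit values, a randomized procedure for choosing the regions of the convex underestimating problems is given. If some branch-and-bound tree proves one of $2^L$ prescribed lower bounds with $T$ regions, the procedure proves it, with overlapping regions, after an expected $TL(2d\log 2L)^{O(d)}$ convex problems. For fixed $d$ the factor lost is $L^{1+o(1)}$. A factor of order $L$ is necessary for procedures which see only the solutions of the convex problems.

## 1. Introduction

McCormick's method for factorable programs [12] has two ingredients. One is a convex underestimating problem for each list of ranges of the factors. The other is a rule, extending that of Falk and Soland [9], for deciding which range to split and where. McCormick motivated his rule by the expectation that it would tighten the envelopes more than any other. Many competing rules have since been proposed and tested [3, 7, 16]. The question behind this work is how close one procedure can come, on every program, to the splitting which is best for that program.

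Answers are known in special settings. In Lipschitz optimization, where the norm dictates the shape of the regions, the loss is at most a constant factor in one variable [10] and a logarithmic factor in a fixed number of variables [2]. For binary variables, strong branching can be exponentially worse than the best tree [6], and the recursion of [8] finds a tree in quasi-polynomial time. The learning of axis-parallel partitions from queries is studied in [5]. There the hidden partition determines the answers, whereas here a region may give a good bound although it has nothing to do with the best tree.

The strongest general bound known to the writer follows from the dyadic box technique which Abo Khamis, Ngo, Ré and Rudra [1] developed for database joins. Let $d$ ranges be split at $L$-bit values, and let the best tree have $T$ leaves. For fixed $d$ their technique needs $O(TL^{2d})$ convex problems, and no method confined to dyadic boxes can avoid a factor of order $L^d$ (see Section 2).

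It is shown here that the correct exponent of $L$ is one in every fixed dimension. A single randomized procedure, which is told neither $T$ nor the optimal value, needs an expected
$$TL\,(2d\log 2L)^{O(d)}$$
convex problems. The only property of these problems which it uses is that their values do not decrease when the ranges shrink. If the functions of one variable are Lipschitz, the comparison extends to trees with arbitrary real cuts. A tolerance $\delta$ is then allowed, and $L=O(\log(1/\delta))$.

The result has three restrictions. As in [12], only lower bounds are computed. The regions produced cover the domain but may overlap. Finally, only convex problems are counted, and not the arithmetic spent in choosing them.

Section 2 sets up the problem and outlines the method. Section 3 contains the geometric facts, Section 4 the main subroutine, and Section 5 the upper bounds. Lower bounds are proved in Section 6. The proofs borrow greedy covering [11], multiway range decompositions [4] and heavy paths [15]. The counting of cuts in Lemma 5 is in the spirit of work on binary space partitions [13]. Logarithms are to base 2.

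## 2. Outline of the covering method

A factorable program is
$$\text{minimize } X^N(x)\quad\text{subject to}\quad a_i\le X^i(x)\le b_i\quad(i=1,\dots,N-1).$$
Here $X^i(x)=x_i$ for $i\le n$. Each later $X^i$ is a sum of terms $\varphi(X^p)$ and $\psi(X^p)\chi(X^{p'})$ with $p,p'<i$, where $\varphi,\psi,\chi$ are continuous functions of one variable. A *box* is a product of ranges $[a_i,b_i]$ contained in the original ones, and $\Omega$ is the original box. Two boxes *overlap* if their interiors meet.

For a box $B$, estimators $c^i\le C^i$ are defined recursively, starting from $c^i=C^i=x_i$ for $i\le n$. Let $I_p$ be the interval whose ends are the points of $[a_p,b_p]$ nearest to $c^p(x)$ and $C^p(x)$. A term $\varphi(X^p)$ is given the enclosure
$$\Big[\min_{I_p}e_\varphi,\ \max_{I_p}E_\varphi\Big],$$
where $e_\varphi$ and $E_\varphi$ are the convex and concave envelopes of $\varphi$ on $[a_p,b_p]$.

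For a product, the enclosures of the two factors form a rectangle $Z$. It lies inside the rectangle $[u_0,u_1]\times[w_0,w_1]$ formed by the ranges of $\psi$ and $\chi$. The lower estimate is the larger of the minima over $Z$ of the affine functions
$$uw-(u-u_0)(w-w_0),\qquad uw-(u_1-u)(w_1-w).\tag{1}$$
The upper estimate is the smaller of the maxima over $Z$ of
$$uw+(u-u_0)(w_1-w),\qquad uw+(u_1-u)(w-w_0).\tag{2}$$
Summing over the terms gives $c^i$ and $C^i$. The convex underestimating problem is
$$\mathrm P(B):\qquad\text{minimize } c^N(x)\quad\text{subject to}\quad c^i(x)\le b_i,\quad C^i(x)\ge a_i\quad(i<N).$$
On its feasible set these formulas agree with those of [12, Section 3].

Let $v(B)$ be the value of $\mathrm P(B)$, with $v(B)=+\infty$ if it is infeasible. Let $v_\delta(B)$ be the infimum when each constraint is loosened by $\delta$. Properties like part (a) of the following lemma are well known [14].

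**Lemma 1.** (a) *If $B'\subseteq B$, then $v(B')\ge v(B)$.*

(b) *If the functions of one variable are Lipschitz, there is a constant $K$ such that $v(B')\ge v_\delta(B)-\delta$ whenever corresponding endpoints of $B$ and $B'$ differ by at most $\delta/K$. It is computable from the number of terms and from bounds on the functions and their Lipschitz constants.*

**Proof.** (a) Let $x$ be feasible for $\mathrm P(B')$. It suffices to show by induction that each interval $[c^i(x),C^i(x)]$ computed for $B'$ lies in the one computed for $B$. If this holds for $p$, then for both boxes $I_p=[c^p,C^p]\cap[a_p,b_p]$, so $I_p$ is smaller for $B'$. Envelopes tighten when their interval shrinks, so the enclosures and the rectangles $Z$ shrink too. On the smaller $Z$, the functions (1) have increased and the functions (2) have decreased.

(b) Let the endpoints move by at most $\eta$. The increasing affine map between an old range and the new one moves each point by at most $\eta$. Envelopes commute with affine substitutions, do not increase uniform distances, and inherit Lipschitz constants. The ends of $I_p$, the ranges of the functions, and the extrema in (1) and (2) are Lipschitz in their data. By induction each $c^i(x)$ and $C^i(x)$ changes by $O(\eta)$, uniformly in $x$. Hence a point feasible for $\mathrm P(B')$ is feasible for the loosened problem on $B$, and its objective value changes by at most $\delta$. ∎

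### Trees and covers

Suppose that $d\ge1$ of the ranges may be split. The others stay fixed and are dropped from the notation. Each of the $d$ ranges has at most $2^L+1$ *admissible* values, including its ends, where $L\ge1$. These may, for example, be the machine numbers in the range. A box is admissible if its sides have positive length and admissible ends.

A *tree* is obtained from $\Omega$ by repeatedly cutting one side of a box in two. An admissible tree *attains* $\tau$ if $v\ge\tau$ on all its leaves. Every run of the method of [12] with admissible cuts produces such a tree, whatever the splitting rule.

A family of boxes *certifies* $\tau$ if it covers $\Omega$ and $v\ge\tau$ on each member. The factors of any feasible point lie in one of these boxes, so $\tau$ is then a lower bound for the program.

The following notation is used in the examples. For a function $\varphi$, write
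$$\langle\varphi\rangle(x)=\varphi(x)+(-\varphi(x))\cdot1 .$$
This expression vanishes identically. Its estimators are $e_\varphi-E_\varphi$ and $E_\varphi-e_\varphi$.

**Example 1.** The usual rules can be far from the best tree. Let $x_0,\dots,x_m\in[0,1]$ be the variables which may be split, let $y\in[-m,1]$, and let $\varphi(z)=z^2$. Minimize $y$ subject to
$$\langle4m\varphi\rangle(x_0)\le y,\qquad\sum_{j=1}^m\langle\varphi\rangle(x_j)\le y.$$
The optimal value is $0$. For a box with widths $w_j$, put $\omega_0=4mw_0^2$, and $\omega_j=w_j^2$ for $j\ge1$. Then
$$v(B)=-\tfrac14\min\{\omega_0,\ \omega_1+\dots+\omega_m\},$$
and the center of the box is optimal. Cutting only $x_0$ attains $-\epsilon$ with $\lceil\sqrt{m/\epsilon}\,\rceil$ leaves.

When the center is returned as the solution, the rule of [12] bisects the side with the largest $\omega_j$. This preserves $\max\omega_j\le4m\min\omega_j$. Every final box therefore has all $\omega_j\le16m\epsilon$, and there are at least $(16m\epsilon)^{-(m+1)/2}$ of them.

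Choosing the cut which maximizes the smaller of the two new bounds is little better. A first cut on $x_0$ leaves one bound unchanged, while any other cut improves both. So $x_0$ is never cut, and at least $(4\epsilon)^{-m/2}$ leaves result.

### The method

A list of at most $2^L$ *targets* is given, the least of which is at most $v(\Omega)$. Let $\beta(k)$ be the largest target attained by an admissible tree with at most $k$ leaves.

Replace the admissible values on each side by their ranks $0,1,2,\dots$. Admissible boxes then have integer corners, and $\Omega$ has volume at most $2^{dL}$. To *test* a box with real corners is to solve $\mathrm P$ on its *hull*, the smallest admissible box containing it. The box *passes at* $\tau$ if the value is at least $\tau$. By Lemma 1(a),
$$\text{every box inside a leaf of a tree attaining }\tau\text{ passes at }\tau.\tag{3}$$

The method runs in independent stages $k=1,2,4,\dots$. Once $k$ reaches $2^{dL}$ it keeps that value. A stage starts with no stored boxes, and repeats the following iteration until the stored boxes cover $\Omega$.

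*Step 1.* Let $W$ be the uncovered part of $\Omega$. Let $\mu$ be Lebesgue measure on $W$, scaled so that $\mu(\Omega)=k$. The value of $\mu$ on a set is called its *mass*.

*Step 2.* Choose a target $\tau$ and some boxes to test, as described in Section 5. Store the hulls of those which pass at $\tau$.

At the end of the stage, the stored boxes certify the least target chosen.

### Comments

The volume of $W$ is an integer, so $dL+1$ halvings complete a stage. The task is therefore to halve $W$ with little more than $k$ tests, using only targets $\tau\ge\beta(k)$.

For comparison, here is the argument taken from [1], for a known target. An admissible box is a union of at most $(2L)^d$ dyadic boxes, and a unit cell lies in at most $(L+1)^d$ dyadic boxes. Testing all dyadic boxes which contain an uncovered cell covers a new dyadic piece of some leaf. Hence $T(2L)^d(L+1)^d$ tests suffice.

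Conversely, let $\Omega=[0,2^L]^d$, and suppose a box passes exactly when none of its sides has $2^L-1$ in its interior. Then a tree with $2^d$ leaves exists, but a dyadic cover needs $(L+1)^d$ boxes.

The gain below comes from searching for the shape of a large group of leaves at once, so that the group shares the cost of the wrong guesses.

## 3. On standard boxes and the grouping of leaves

Let $R$ be a box of positive mass, and let $q\ge2$ and $\ell\ge1$ be integers. On each side of $R$ choose, by a fixed rule, division points which cut $R$ into $q^\ell$ slabs of equal mass. This is possible because $\mu$ has a density.

Regard the $q^\ell$ intervals of a side as the bottom nodes of a complete $q$-ary hierarchy of depth $\ell$. A *standard interval* is a union of consecutive children of one node. A *standard box* of $R$ is a product of standard intervals. Any interval between division points is a nonoverlapping union of at most $2\ell$ standard intervals, at most two from each depth. Fix such decompositions, leaving a whole side of $R$ undivided.

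If a box $B$ overlaps $R$, round the sides of $B\cap R$ outward to division points and decompose them. The resulting standard boxes are the *parts of $B$ in $R$*.

**Lemma 2.** (a) *Almost every point of $R$ lies in at most $(\ell q^2)^d$ standard boxes. Their total mass is thus at most $(\ell q^2)^d\mu(R)$.*

(b) *The parts of $B$ in $R$ cover $B\cap R$ and do not overlap one another. Each overlaps $B$ and has mass at most $\mu(B)+2d\mu(R)q^{-\ell}$.*

(c) *At most $(\ell q^2)^d\mu(R)/\rho$ standard boxes have mass at least $\rho>0$. For any box $B$, those of them which lie in $B$ cover all of $B\cap R$ except for a mass of at most $2d\mu(R)q^{-\ell}+(2\ell)^d\rho$.*

**Proof.** At each depth, a point other than a division point lies in at most $q^2$ standard intervals. This gives (a) and the first assertion of (c).

Rounding $B\cap R$ outward or inward changes it only within $2d$ slabs. Outward rounding gives (b). Inward rounding leaves a union of at most $(2\ell)^d$ standard boxes, and discarding those of mass less than $\rho$ gives (c). ∎

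The next lemma is the only place where it matters that the competing boxes come from a tree. The *span* of a set of leaves is the smallest box containing them.

**Lemma 3.** *Let a tree, with arbitrary real cuts, have total mass $k$ and leaves of mass at most $1$. Its leaves can be put in one order such that, for every $m$ with $1\le m<k$, the order breaks into at most $9dk/m$ consecutive runs whose spans have mass at most $m$.*

**Proof.** Join each inner node to a child of largest mass. This divides the tree into paths. On a path $P_0\supset P_1\supset\dots\supset P_r$, let $S_u$ be the subtree cut off in passing from $P_{u-1}$ to $P_u$. It has one of $2d$ *types*, according to the direction of the cut and the side on which it lies. List the leaf $P_r$ first. Then list the subtrees $S_u$, sorted by type and within each type by $u$, and order each of them by the same rule.

Fix $m$. Call a node or subtree *large* if its mass exceeds $m$, and a path large if its first node is large. The last large node of a large path has no large child. Such nodes do not overlap, so the number $g$ of large paths is at most $k/m$.

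Exactly $g-1$ of the subtrees cut off from large paths are large. They separate the small ones into at most $2g$ stretches of consecutive indices. These small subtrees do not overlap, and they contain every leaf except the $g$ ends of the large paths.

Divide each stretch greedily into blocks of total mass at most $m$. Two successive blocks in a stretch have mass more than $m$. Hence there are at most $2k/m+2g\le4k/m$ blocks.

Consider a block $S_u,\dots,S_{u'}$, and those of its members which were cut off on the upper side in direction $i$. Their leaves are consecutive in the order. They lie in the box
$$\{z\in P_{u-1}:\ z_i\ge\text{the upper end of side }i\text{ of }P_{u'}\}.$$
This box does not overlap $P_{u'}$, so its mass is at most $\mu(P_{u-1})-\mu(P_{u'})\le m$. The other types are alike. Counting each end of a large path as one run gives at most $8dk/m+g\le9dk/m$ runs. ∎

## 4. Procedure for exploring a box

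Put $\ell=90d$, $H=\lceil\log 2dL\rceil$ and $q_0=4\ell H$. For $j\ge0$ put
$$q_{j+1}=q_j^2,\qquad s_j=q_j^{3d},\qquad t_j=s_j^{15},\qquad\theta_j=s_j^{14},$$
and let $D=s_0^{31}$. Then
$$(\ell q_j^2)^d\le s_j,\qquad q_j^\ell=t_j^2=t_{j+1},\qquad\theta_j=s_{j+1}^7.\tag{4}$$

Throughout this section it is assumed that $(Ls_0)^{30}\le k\le2^{dL}$. Define $J$ by $t_J\le k<t_J^2$. It follows that
$$1\le J\le H,\qquad s_J>Ls_0.\tag{5}$$

For $j<J$, a *box of level $j$* is a box with mass in $(0,t_j]$. The only box of level $J$ is $\Omega$. The standard boxes of a box of level $j$ are formed with $q=q_j$.

Fix a target $\tau$. During an exploration, a box which passes at $\tau$ is said to be *cleared*. Only the box itself is cleared, and not the rest of its hull. The measure $\mu$ does not change. The *gain* of an operation is the mass which it newly clears.

*Exploring $R$ at level $0$.* Test every standard box of $R$ of mass at least $1/t_0$.

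*A trial in $R$ at level $j\ge1$.* Among the standard boxes of $R$ with mass in $(0,t_{j-1}]$, draw one with probability proportional to its mass. Explore it at level $j-1$.

*Exploring $R$ at level $j$, $1\le j<J$.* Perform rounds of $s_j^3$ trials in $R$. Stop after the first round whose total gain is less than $\theta_{j-1}$.

The smallest standard boxes have mass at most $\mu(R)/t_j^2\le1$, and they cover $R$. With Lemma 2(a), this shows that
$$\mu(R)\le\text{total mass of the boxes eligible in a trial}\le s_j\mu(R).\tag{6}$$

The first lemma says that an exploration is cheap unless it gains a great deal. This holds whether or not $R$ is related to a good tree.

**Lemma 4.** *An exploration at level $j$ with gain $\gamma$ makes at most $D(s_j^6+\gamma)$ tests.*

**Proof.** At level $0$ there are at most $s_0t_0^2=D$ tests, by Lemma 2(c). At level $j$ there are at most $1+\gamma/\theta_{j-1}$ rounds, and the gains of the trials add up to $\gamma$. By induction the number of tests is at most $D_j+K_j\gamma$, where
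$$D_0=D,\quad K_0=0,\quad D_j=s_j^3D_{j-1},\quad K_j=K_{j-1}+D_j/\theta_{j-1}.$$
Since $s_1\cdots s_j\le s_j^2$, one has $D_j\le Ds_j^6$. By (4), $K_j\le D\sum_{i\ge1}1/s_i\le D$. ∎

Now suppose that $\tau\le\beta(k)$. The following construction serves only for the analysis.

Take a tree attaining $\tau$ with at most $k$ leaves. By parallel cuts, refine it to a tree with at most $2k$ leaves, each of mass at most $1$. Property (3) still holds. Order the leaves by Lemma 3, and take the division into runs for each of the values $m=t_i/2$, $i<J$.

The *groups of level $j$* are the runs of the common refinement of the divisions with $j\le i<J$. At level $J$ all leaves form one group. The groups are nested. For $j<J$, their spans have mass at most $t_j/2$, and their number is at most
$$\sum_{i\ge j}18dk/t_i\le36dk/t_j.\tag{7}$$

Next define *marked pairs* $(R,G)$, each consisting of a box and a group of the same level. At level $J$ the only one is $\Omega$ with the group of all leaves. The *successors* of a marked pair $(R,G)$ of level $j\ge1$ are the pairs $(R',G')$ in which

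- $G'\subseteq G$ is a group of level $j-1$ whose span overlaps $R$, and
- $R'$ is a part of that span in $R$, of positive mass.

Successors are marked. By Lemma 2(b), $\mu(R')\le t_{j-1}/2+2d\le t_{j-1}$, so $R'$ is eligible in a trial in $R$.

A span can be broken into $(2\ell)^d$ parts at every level. If these numbers multiplied, the exponent of $L$ would again grow with $d$. The next lemma shows that they do not.

**Lemma 5.** *Each group occurs in at most $\Lambda=q_0^{2d}$ marked pairs of its level.*

**Proof.** Let $G$ have level $j$ and span $A$. A marked pair $(R_j,G)$ arises from a chain $\Omega=R_J\supseteq\dots\supseteq R_j$. The groups along the chain are determined by $G$, and their spans contain $A$. Every box of the chain overlaps $A$, since $R_j$ does. Each step of the chain selects, in each direction, one of at most $2\ell$ nonoverlapping intervals.

Fix a direction. Call a step *ordinary* in this direction if every endpoint of the side of $A$ which was interior to the old interval is interior to the new one.

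An ordinary step leaves no choice. If such an endpoint exists, at most one of the available intervals has it in its interior. If none exists, the old interval lies within the side of $A$. It then lies within the side of the span being decomposed, and is left undivided.

A step which is not ordinary loses an endpoint permanently. So there are at most two such steps in each direction. Their levels and the intervals they select, recorded for all directions, determine the chain from the top down. The number of records is at most $(1+2\ell J)^{2d}\le\Lambda$. ∎

**Lemma 6.** *Let $\tau\le\beta(k)$. A trial in $\Omega$ at level $J$, started with nothing cleared, gains at least $\theta_{J-1}$ with probability at least $1/(2s_J^2)$.*

**Proof.** For a marked pair, let $u(R,G)$ be the mass of the uncleared points of $R$ which lie in leaves of $G$. This quantity never increases. Up to null sets, the set which it measures is the disjoint union of the corresponding sets for the successors.

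Define an *allowance* by $\alpha(R,G)=|G|/s_0$ at level $0$, and by
$$\alpha(R,G)=\frac{\mu(R)}{s_j}+\sum_{\text{successors}}\big(\alpha(R',G')+\theta_{j-1}\big)\tag{8}$$
at level $j\ge1$. Two assertions are proved together by induction. They concern a marked pair of level $j$ and hold whatever has been cleared before.

(A$_j$) For $j<J$, exploring $R$ ends with $u(R,G)\le\alpha(R,G)$ with probability at least $\frac12$.

(B$_j$) For $j\ge1$, if $u(R,G)>\alpha(R,G)$, then a trial in $R$ gains at least $\theta_{j-1}$ with probability at least $1/(2s_j^2)$.

*Proof of* (A$_0$). By (3) and Lemma 2(c), each leaf retains in $R$ an uncleared mass of at most $(2d+(2\ell)^d)/t_0\le1/s_0$.

(A$_{j-1}$) *implies* (B$_j$). Call a successor *ripe* if $u(R',G')\ge\alpha(R',G')+\theta_{j-1}$. By (8), the values of $u$ on the ripe successors add up to more than $\mu(R)/s_j$. They are the masses of essentially disjoint sets. So the distinct boxes $R'$ occurring in ripe successors have total mass more than $\mu(R)/s_j$. By (6), one of them is drawn with probability at least $1/s_j^2$. By (A$_{j-1}$), its exploration then gains at least $\theta_{j-1}$ with probability at least $\frac12$.

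(B$_j$) *implies* (A$_j$) *for* $j<J$. There are at most $1+t_j/\theta_{j-1}=1+s_j^8$ rounds. Suppose the exploration ends with $u>\alpha$. Then every trial of its last round began with $u>\alpha$ and gained less than $\theta_{j-1}$. For a given round, this has probability at most
$$\big(1-1/(2s_j^2)\big)^{s_j^3}\le e^{-s_j/2}.$$
Since $s_j\ge360^3$, one has $(1+s_j^8)e^{-s_j/2}<\frac12$.

It remains to bound the allowance at level $J$. By (7) and Lemma 5, there are at most $36d\Lambda k/t_j$ marked pairs of level $j<J$. When (8) is expanded, each contributes at most $2\theta_j=2t_j/s_j$, apart from the terms $|G|/s_0$. Those terms add up to at most $2k\Lambda/s_0$. Hence the allowance at level $J$ is at most
$$\frac{k}{s_J}+\sum_{j<J}\frac{72d\Lambda k}{s_j}+\frac{2\Lambda k}{s_0}\le\frac{147d\Lambda k}{s_0}=\frac{147dk}{q_0^d}<k.$$
With nothing cleared $u=k$, so (B$_J$) applies. ∎

## 5. The number of convex problems needed to reach a bound

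Step 2 of the iteration can now be specified. It must find a suitable target without knowing $\beta(k)$. Repeating a complete halving of $W$ at each step of a bisection would cost another factor $L$, so the target is chosen from a small sample of trials.

### Step 2 for $k<(Ls_0)^{30}$

Form the standard boxes of $\Omega$ with base $2$ and depth $\lambda=\lceil\log 8dk\rceil$. Test all those of mass at least $\frac14(2\lambda)^{-d}$. Choose the largest target $\tau$ for which the passing boxes cover a mass of at least $k/2$, and store their hulls.

### Step 2 for $k\ge(Ls_0)^{30}$

Write $s=s_J$, so that $\theta_{J-1}=s^7$ and $t_{J-1}=s^{15/2}$. All trials below are independent trials in $\Omega$, and each starts with nothing cleared.

To *probe* a target, perform up to $s^3$ trials with it. Stop with success as soon as the sum of their gains reaches $s^7$. If this does not happen, the probe fails.

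(i) Bisect the list of targets, moving up after a success and down after a failure. Treat the least target as a success without probing it. After at most $L$ probes, this yields a successful target $\tau$ such that the next target, if there is one, failed. Nothing is stored during the probes.

(ii) Perform $M=\lfloor k/s^{17/2}\rfloor$ new trials with the target $\tau$, and store the hulls of all boxes which pass.

**Lemma 7.** *Stage $k$ makes an expected number $kL(2d\log2L)^{O(d)}$ of tests. With probability at least $\frac34$ it certifies a bound of at least $\beta(k)$.*

**Proof.** First let $k<(Ls_0)^{30}$. By Lemma 2(c), an iteration makes at most $4k(8\lambda^2)^d$ tests. Take a tree attaining $\beta(k)$ with at most $k$ leaves. By (3) and Lemma 2(c), the boxes passing at $\beta(k)$ miss a mass of at most $\frac14+\frac14$ in each leaf. Hence $\tau\ge\beta(k)$, the volume of $W$ is at least halved, and there are at most $dL+1$ iterations. Since $\lambda\le(2d\log2L)^{O(1)}$, the lemma follows in this case.

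Now let $k\ge(Ls_0)^{30}$. Consider one iteration, conditionally on the earlier ones. Let $\gamma(\sigma)$ be the expected gain of a trial with target $\sigma$. Since $k\ge s^{15}$,
$$M\ge\tfrac12k\,s^{-17/2}\ge\tfrac12s^{13/2}.\tag{9}$$

*The chosen target is rarely too low.* By Lemma 6, a probe of a target $\sigma\le\beta(k)$ fails with probability at most $e^{-s/2}$. Therefore
$$\Pr[\tau<\beta(k)]\le Le^{-s/2}.\tag{10}$$

*The chosen target is usually productive.* If $\gamma(\sigma)<s^3$, then by Markov's inequality a probe of $\sigma$ succeeds with probability at most $s^3\cdot s^3/s^7=1/s$. For the least target, Lemma 6 gives $\gamma\ge s^5/2\ge s^3$. By (5), $\gamma(\tau)\ge s^3$ with probability at least $1-L/s\ge\frac12$. Thus
$$\bar\gamma:=\mathrm E\,\gamma(\tau)\ge s^3/2.\tag{11}$$

*The trials in* (ii) *overlap little.* Given $\tau$, let $\pi(z)$ be the probability that one trial clears the point $z$. Then $\int\pi\,d\mu=\gamma(\tau)$. Almost every $z$ lies in at most $s$ standard boxes of $\Omega$. By (6), each is drawn with probability at most $s^{15/2}/k$. So $M\pi(z)\le1$, which implies
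$$1-(1-\pi(z))^M\ge M\pi(z)/2.$$
Let $\xi$ be the fraction of the volume of $W$ removed by the iteration. Integrating, and using (9) and (11),
$$k\,\mathrm E\xi\ge M\bar\gamma/2,\qquad\mathrm E\xi\ge s^{-6}.\tag{12}$$

*The tests are paid for by the volume removed.* By Lemma 4, a trial with gain $\gamma$ makes at most $D(s^3+\gamma)$ tests. The gains in a probe add up to at most $s^7+s^{15/2}$, so a probe makes at most $3Ds^{15/2}$ tests. By (5) and (9), all the probes together make at most $DMs^3$. By (11) and (12), the expected number of tests in the iteration is at most
$$DMs^3+DM(s^3+\bar\gamma)\le5DM\bar\gamma\le10Dk\,\mathrm E\xi.$$

Before the last iteration the volume of $W$ is still at least $1$. Hence the fractions $\xi$ of a stage always add up to at most $1+\ln2^{dL}\le dL+1$. Summing over the iterations, the expected number of tests is at most $10Dk(dL+1)$. This has the required form, since $D=(360dH)^{93d}$.

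In the same way, (12) bounds the expected number of iterations by $s^6(dL+1)$. By (10), the probability that some iteration chooses $\tau<\beta(k)$ is at most
$$s^6(dL+1)Le^{-s/2}\le s^8e^{-s/2}<\tfrac14.\qquad∎$$

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $d$ ranges of a factorable program be open to splitting, each with at most $2^L+1$ admissible values. Let at most $2^L$ targets be given, the least being at most $v(\Omega)$. For every target $\tau$ attained by an admissible tree with $T$ leaves, the method produces a cover certifying $\tau$ after solving an expected number of at most*
$$T\,L\,(2d\log2L)^{cd}$$
*convex problems. The method depends on neither $T$ nor $\tau$, and every bound it reports is valid. The same holds for any other valid lower bound on boxes which does not decrease when the box shrinks.*

**Proof.** Let $k\Gamma$ be the bound of Lemma 7 on the expected cost of stage $k$. Let $k^*$ be the least power of two with $k^*\ge T$. Then $k^*<2T$ and $k^*\le2^{dL}$. Each stage from $k^*$ on certifies $\tau$ with probability at least $\frac34$, independently of the others. The expected cost is therefore at most
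$$2k^*\Gamma+\sum_{i\ge1}4^{-i}2^ik^*\Gamma\le6T\Gamma.$$
The count used no property of $v$ other than Lemma 1(a). ∎

**Theorem 2.** *Let the program be feasible, let its functions of one variable be Lipschitz, and let $0<\delta<\frac14$. The admissible values and targets can be chosen so that the following holds for all $T$ and $\sigma$. If some tree with $T$ leaves and arbitrary real cuts on the $d$ ranges has $v_\delta\ge\sigma$ on every leaf, then the method certifies $\sigma-2\delta$ after an expected number*
$$O\!\Big(T\,\log\frac1\delta\,\Big(\log\log\frac1\delta\Big)^{cd}\Big)$$
*of convex problems. The implied constant depends only on the size of the program and on bounds for its ranges, its functions and their Lipschitz constants.*

**Proof.** Take equally spaced admissible values at distance at most $\delta/K$. Take the targets $v(\Omega),v(\Omega)+\delta,\dots$, up to an upper bound for the objective. Then $L=O(\log(1/\delta))$.

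Round every cut of the given tree down to an admissible value, and delete the subtrees which become flat. By Lemma 1(b), the result is an admissible tree with at most $T$ leaves which attains $\sigma-\delta$. In particular, $\sigma-\delta$ does not exceed the optimal value. Hence either the least target exceeds $\sigma-\delta$, or some target lies in $[\sigma-2\delta,\sigma-\delta]$. In both cases Theorem 1 applies. ∎

## 6. Necessity of the logarithmic factor

In this section a *procedure* is any randomized method which learns about the program only by solving problems $\mathrm P(B)$. For each it receives the value and, if the problem is feasible, one optimal point. It must finish with a cover by boxes whose problems it has solved.

**Theorem 3.** *Let $2\le T\le2^{L/2}$. There is a finite family of factorable programs with $n=1$ and $N=3$, and a choice of optimal points for their convex problems, with the following properties.*

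(a) *Each program has $v(\Omega)=-1$ and optimal value $0$. The value $0$ is attained by a tree with $T$ leaves whose cuts are integers in $[0,2^L]$.*

(b) *To certify any bound greater than $-1$, every procedure solves at least $((T-1)L-2)/18$ convex problems on average over the family. This holds even if it may use arbitrary real ranges for both $X^1$ and $X^2$.*

**Proof.** Let $S$ be a set of $T-1$ integers strictly between $0$ and $2^L$, and put $\varphi(x)=2\sum_{z\in S}|x-z|$. The program is
$$X^1=x\in[0,2^L],\qquad X^2=\langle\varphi\rangle(x)\in[-1,1],\qquad X^3=X^2.$$
The number of such programs is
$$\binom{2^L-1}{T-1}\ge(2^L/T)^{T-1}\ge2^{(T-1)L/2}.$$
Cutting at the points of $S$ makes $\varphi$ affine on each leaf, so this tree attains $0$.

Call a box *deep* if some $z\in S$ satisfies $a_1+\frac12\le z\le b_1-\frac12$. At the midpoint of $[a_1,b_1]$, the chord of $\varphi$ then exceeds $\varphi$ by at least $2\min(z-a_1,b_1-z)\ge1$. So $c^2\le-1$ and $C^2\ge1$ there. The midpoint is therefore optimal, with value $a_2$, and it is the point returned. In particular $v(\Omega)=-1$.

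If the box is not deep, only the integers within distance less than $\frac12$ of an end can be kinks of $\varphi$ inside $[a_1,b_1]$. There are at most two of these. The problem $\mathrm P(B)$ is determined by $B$ and by which of them belong to $S$. Let the returned point depend only on these data. Then each box has at most five possible answers.

In a cover certifying more than $-1$, a box containing $(z,-1)$ with $z\in S$ cannot be deep. So every $z\in S$ lies within distance less than $\frac12$ of an endpoint $a_1$ or $b_1$ of a solved box.

Fix the random choices of the procedure. It has at most $5^p$ complete runs with at most $p$ solved problems. Each run exhibits at most $2p$ such endpoints, and so succeeds for at most $4^p$ sets $S$. For $p\le((T-1)L-2)/9$, the product $20^p$ is at most half the size of the family. This proves (b). ∎

The same family shows that the factor $\log(1/\delta)$ in Theorem 2 is needed. Rescale $x$ to $[0,1]$, and multiply $\varphi$ and the range of $X^2$ by $\eta=2^{-L}/(2T)$. All functions then have bounds and Lipschitz constants at most $1$. With $\delta=\eta/3$, the tree above has $v_\delta=0$ on its leaves. Certifying $-2\delta$ improves on $v(\Omega)=-\eta$, and $\log(1/\delta)$ is of order $L$.

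**Example 2.** A factor exponential in $d$ is also unavoidable for procedures using admissible boxes. Let $d=8r$. Let $x_1,\dots,x_d\in[-1,1]$ have admissible values $-1,0,1$, and let $y\in[-1,d]$ be unsplit. Take $\varphi(z)=|z|$ and a uniformly random set $S$ of $r$ indices. Minimize $y$ subject to
$$\sum_{j\in S}\langle\varphi\rangle(x_j)\le y,\qquad 6r+\sum_{j=1}^d\langle\varphi\rangle(x_j)\le y.$$
If $I$ is the set of sides of $B$ which have been cut, then $x=0$ is optimal and
$$v(B)=\max\{-1,\ -|S\setminus I|,\ |I|-2r\}.$$
A tree with $2^r$ leaves attains $0$.

An answer depends on $S$ only through the event that $|I|<2r$ and $S\subseteq I$. For each fixed $I$ this event has probability at most $4^{-r}$. With probability at least $\frac12$, it therefore does not occur among the first $4^r/2$ problems. In that case every solved box with $v\ge0$ occupies at most a fraction $4^{-r}$ of $\Omega$, so these boxes do not cover. The expected cost of certifying $0$ thus exceeds the size of the best tree by a factor of at least $2^{d/8}/4$.

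## 7. Summary

Suppose that a fixed number of ranges is split at $L$-bit values, and that work is measured in convex underestimating problems. Then ignorance of the best splitting tree costs a factor of at most $L^{1+o(1)}$ in expectation, on every factorable program. On some programs it costs a factor of order $L$, for any procedure which sees only the solutions of the convex problems. The price of discovering the whole tree is thus nearly that of one binary search per cut. By contrast, the customary rules can lose a power of the tolerance which grows with the dimension.

The procedure is not offered as a practical code. Its constants are very large. Its masses and division points are computed over the grid formed by the faces of the stored and cleared boxes, and this work is polynomial in their number with a degree that grows with $d$.

Three questions remain open: whether the factor $(\log L)^{O(d)}$ can be removed, whether the same count can be reached with nearly linear arithmetic, and whether it can be reached when the output must itself be a tree.
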